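# Tight Relaxations and the Bethe Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bethe partition function $Z_B$ is known to be at most the true partition function $Z$ for several families of models, each singled out by an algebraic property of its factors. We give a geometric criterion that is both necessary and sufficient. Fix any factor graph over any finite alphabets, and fix the configurations that each factor allows. Then $Z_B\le Z$ for all potentials if and only if the standard linear programming relaxation of MAP inference is tight for all potentials. We also characterize when $Z_B=Z$ for all potentials. The proof clamps all variables at once by an infinitesimal amount, which turns entropies into dimensions. It follows that a graph is perfect exactly when the clique-based Bethe approximation of its hard-core model is always a lower bound, and that the Kikuchi approximation then lies between $Z_B$ and $Z$. The same method extends the Schrijver–Gurvits permanent bound to the common bases of any two matroids, and gives a Gaussian-type lower bound for every integral system of linear constraints on binary variables.

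## 1 Introduction

Two standard approximations for graphical models optimize over the same set, the local polytope. Maximizing a linear function over it gives the linear programming (LP) relaxation of MAP inference. Adding the Bethe entropy to the objective gives the Bethe approximation, whose interior stationary points are the fixed points of loopy belief propagation (Yedidia et al., 2005). The LP value is always an upper bound on the MAP value. The Bethe estimate $Z_B$ may fall on either side of $Z$.

Weller and Jebara (2014) gave a proof from first principles that $Z_B\le Z$ for attractive binary pairwise models. They compared the curvature of the optimized Bethe free energy in one singleton marginal with the curvature of that variable's entropy. This shows that *clamping* the variable, and summing over its values, cannot lower the estimate. The bound follows by induction. Their curvature comparison depends on the signs of the entries of the Bethe Hessian.

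We show that no signs are needed if all variables are clamped together by an infinitesimal amount. Averaged over this perturbation, the curvature of the true entropy is the dimension of a face of the marginal polytope. The curvature of the Bethe entropy is the number of unknowns minus the number of equations for the corresponding face of the local polytope. When the two polytopes agree, linear algebra compares these numbers, and a maximum principle gives our main result (Theorem 8):

> For a factor graph with given supports, $Z_B\le Z$ for all potentials if and only if the LP relaxation is tight for all potentials.

Thus a property of the model at zero temperature determines the direction of the Bethe error at every temperature. There is no restriction on the topology, the arities or the number of labels.

Definitions are in §2, and the passage from dimensions to entropies is in §3. In §4 we prove the characterization, determine when the Bethe approximation is exact, and bound the cost of additional constraints. Applications follow in §5.

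### 1.1 Related work

Sudderth et al. (2007) conjectured that $Z_B\le Z$ for attractive models. Ruozzi (2012) proved this for all binary log-supermodular factors using graph covers, and later treated certain Potts and homomorphism models (Ruozzi, 2013). Gurvits (2011) derived the bound for permanents from an inequality of Schrijver (1998). It was extended to bipartite matchings by Csikvári (2017) and Lelarge (2017), and to real stable factors by Straszak and Vishnoi (2019), building on Anari and Oveis Gharan (2017). These results give sufficient conditions that are inherited by graph covers. Tightness is not inherited by covers (see §6). Perfect graphs were connected to MAP inference by Jebara (2009) and Weller and Jebara (2013).

Our perturbation is a form of Eldan's (2013) stochastic localization, although we use no stochastic calculus. Counting independent active constraints is the basic step of iterative rounding (Lau et al., 2011). We also recall a comparison between a covariance trace and a face dimension in a preprint on the perfect matching polytope (OpenAI, 2026). We cite that work from memory and claim no priority for the device itself. Our contribution is the general principle of §3 and the characterizations and bounds that follow from it.

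## 2 Preliminaries

Variables $X_1,\dots,X_n$ take values in finite sets. Each factor $a$ is a set of variables together with a set $\Omega_a$ of allowed joint values, called its *support*. Variable $i$ belongs to $d_i\ge1$ factors. We assume that $\Omega=\{x: x_a\in\Omega_a\ \forall a\}$ is nonempty. Given potentials $\theta_a:\Omega_a\to\mathbb R$, let

$$Z(\theta)=\sum_{x\in\Omega}\exp\sum_a\theta_a(x_a).$$

A point $q$ of the *local polytope* $\mathbb L$ consists of a distribution $q_a$ on each $\Omega_a$ and a distribution $q_i$ for each variable, such that $q_a$ has marginal $q_i$ whenever $i\in a$. Let $\phi(x)\in\mathbb L$ be the 0/1 vector of point masses at $x$. The *marginal polytope* is $\mathbb M=\operatorname{conv}\phi(\Omega)\subseteq\mathbb L$.

Write $\theta\cdot q=\sum_a\mathbb E_{q_a}\theta_a$. Every linear function on $\mathbb L$ has this form. With $H$ denoting Shannon entropy, the Bethe entropy and partition function are

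$$S_B(q)=\sum_aH(q_a)-\sum_i(d_i-1)H(q_i),\qquad \log Z_B(\theta)=\max_{q\in\mathbb L}\,[\theta\cdot q+S_B(q)].$$

Logarithms are natural, $0\log0=0$, and $h(p)=-p\log p-(1-p)\log(1-p)$. In the binary examples we identify $q_i$ with the number $q_i(1)$.

**Definition 1.** A factor graph with given supports is *tight* if $\mathbb L=\mathbb M$. Equivalently, $\max_{\mathbb L}\theta\cdot q=\max_{\mathbb M}\theta\cdot q$ for all $\theta$.

### 2.1 Infinitesimal clamping and related definitions

Here and in §3, $\Omega$ may be any nonempty finite set and $\phi:\Omega\to\{0,1\}^N$ any injective map. Let $P=\operatorname{conv}\phi(\Omega)$. For $q\in P$, let $F(q)$ be the face of $P$ that has $q$ in its relative interior. Let $\mu_q$ be the distribution of maximum entropy on $\Omega$ subject to $\mathbb E\,\phi(X)=q$, and let $S(q)$ be its entropy. The Gibbs variational principle states that

$$\log\sum_{x\in\Omega}e^{\theta\cdot\phi(x)}=\max_{q\in P}\,[\theta\cdot q+S(q)].\tag{1}$$

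The maximum is attained only at the true marginals (Wainwright and Jordan, 2008, Chapter 3).

Clamping every variable to a sample $X\sim\mu_q$ moves $q$ to $\phi(X)$, which is a vertex of $F(q)$. We move only a small fraction $t$ of the way. The displacement has mean zero, so its average effect on a smooth function is of second order.

**Definition 2.** A function $G:P\to\mathbb R$ is *facewise smooth* if it is continuous on $P$ and twice continuously differentiable on the relative interior of each face. Its *clamping curvature* is

$$\mathcal DG(q)=-\,\mathbb E_{X\sim\mu_q}\left[\frac{d^2}{dt^2}\,G\big(q+t(\phi(X)-q)\big)\Big|_{t=0}\right].$$

The operator $\mathcal D$ is linear, and $\mathcal DG=0$ at every vertex.

## 3 Bounds on Entropy from Dimension Counts

We first compute the clamping curvature of the true entropy, and of the terms that make up approximate entropies.

**Lemma 3.** *$S$ is facewise smooth, vanishes at the vertices, and satisfies $\mathcal DS(q)=\dim F(q)$.*

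This holds because the Hessian of $S$ along a face is minus the inverse covariance matrix of $\phi(X)$. The proof is in the Appendix.

Call an affine function $p$ on $P$ an *event probability* if $p(\phi(x))\in\{0,1\}$ for all $x\in\Omega$. Each coordinate of $q$ is an example.

**Lemma 4.** *If $p$ is an event probability, then $-p\log p$ is facewise smooth and vanishes at the vertices. Its clamping curvature is $1-p(q)$ if $p(q)>0$, and is $0$ if $p(q)=0$.*

*Proof.* Since $p$ is affine and nonnegative, on the relative interior of a face it is either identically zero or everywhere positive. This gives facewise smoothness and the case $p(q)=0$. At a vertex, $p$ is $0$ or $1$.

Suppose $p=p(q)>0$. Then $Y=p(\phi(X))$ is a Bernoulli variable with mean $p$, and the second derivative in Definition 2 equals $-(Y-p)^2/p$. Its expectation is $-(1-p)$. □

Suppose $q_R$ is a distribution whose entries are event probabilities, such as a factor marginal or a singleton marginal. Summing Lemma 4 over its entries gives

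$$\mathcal DH(q_R)=k_R(q),\qquad\text{where } k_R(q)=|\operatorname{supp}q_R|-1.\tag{2}$$

The distribution $\mu_q$ may be intractable, but it has dropped out of both Lemma 3 and (2).

**Lemma 5** (Maximum principle)**.** *Let $G$ be facewise smooth and nonnegative at the vertices. If $\mathcal DG\ge0$ on $P$, then $G\ge0$ on $P$.*

*Proof.* Fix $\epsilon>0$ and let $q$ minimize the continuous function $G+\epsilon S$ over $P$. Since $q$ lies in the relative interior of $F(q)$, every second directional derivative within $F(q)$ is nonnegative at $q$. Hence

$$0\ge\mathcal D(G+\epsilon S)(q)\ge\epsilon\dim F(q).$$

So $q$ is a vertex, and the minimum is nonnegative. Now let $\epsilon\to0$. □

**Theorem 6.** *Let $p_1,\dots,p_M$ be event probabilities, and let $c_1,\dots,c_M,\kappa$ be real numbers of any signs. If*

$$\sum_{j:\,p_j(q)>0}c_j\,(1-p_j(q))\le\kappa\dim F(q)\qquad\forall q\in P,$$

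*then $-\sum_jc_j\,p_j(q)\log p_j(q)\le\kappa S(q)$ for all $q\in P$. In particular,*

$$\sum_Rc_Rk_R(q)\le\kappa\dim F(q)\ \ \forall q\quad\Longrightarrow\quad\sum_Rc_RH(q_R)\le\kappa S(q)\ \ \forall q.$$

*Proof.* By Lemmas 3 and 4, the function $G=\kappa S+\sum_jc_jp_j\log p_j$ satisfies the hypotheses of Lemma 5. □

## 4 Tight Models

By (2), the clamping curvature of $S_B$ is the integer

$$\chi(q)=\sum_ak_a(q)-\sum_i(d_i-1)k_i(q).$$

Let $F_{\mathbb L}(q)$ be the face of the local polytope that has $q$ in its relative interior.

**Lemma 7.** *For every factor graph and every $q\in\mathbb L$, $\dim F_{\mathbb L}(q)\ge\chi(q)$.*

*Proof.* The only inequalities defining $\mathbb L$ are nonnegativity constraints. So the directions along $F_{\mathbb L}(q)$ are the vectors $\delta$ such that:

(a) each $\delta_a$ and each $\delta_i$ sums to zero, and vanishes outside the support of $q_a$ or $q_i$ respectively;

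(b) $\delta_a$ has marginal $\delta_i$ whenever $i\in a$.

Condition (a) defines a space of dimension $\sum_ak_a+\sum_ik_i$. Within this space, both $\delta_i$ and the marginal of $\delta_a$ sum to zero and vanish outside $\operatorname{supp}q_i$. Their equality is therefore expressed by $k_i$ linear equations. In total (b) imposes $\sum_id_ik_i$ equations, and subtracting gives the result. □

We call $\dim F_{\mathbb L}(q)-\chi(q)$ the *redundancy* at $q$. It is the dimension of the space of linear dependencies among these consistency equations.

### 4.1 The Bethe lower bound is equivalent to tightness

**Theorem 8.** *For any factor graph with given supports, the following are equivalent.*

*(i) It is tight.*

*(ii) Every $q\in\mathbb L$ is the vector of marginals of a distribution on $\Omega$ with entropy at least $S_B(q)$.*

*(iii) $Z_B(\theta)\le Z(\theta)$ for all $\theta$.*

*(iv) $\sup_\theta Z_B(\theta)/Z(\theta)<\infty$.*

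*Proof.* Assume (i) and take $P=\mathbb M=\mathbb L$. Lemma 7 gives $\chi(q)\le\dim F(q)$ for all $q$. Theorem 6 with $\kappa=1$ then gives $S_B\le S$, which is (ii). By (1), (ii) implies (iii). Clearly (iii) implies (iv).

Suppose (i) fails and choose $q^*\in\mathbb L\setminus\mathbb M$. By separation there is $\theta$ with $\theta\cdot q^*\ge1+\max_{x\in\Omega}\theta\cdot\phi(x)$. For $t>0$,

$$\log Z_B(t\theta)-\log Z(t\theta)\ge t+S_B(q^*)-\log|\Omega|.$$

The right side is unbounded, so (iv) fails. □

In a tight model, every locally consistent $q$ therefore certifies that $\log Z\ge\theta\cdot q+S_B(q)$. This includes every fixed point of belief propagation, whether or not it is a global optimum. Clamping a variable to a feasible value restricts $\mathbb L$ to a face, and so preserves tightness. Hence every estimate obtained by clamping and summing is also a lower bound.

### 4.2 When the Bethe approximation is exact

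Theorem 6 allows coefficients of either sign, so it also settles the case of equality.

**Theorem 9.** *$Z_B(\theta)=Z(\theta)$ for all $\theta$ if and only if the factor graph is tight and its redundancy is zero at every $q\in\mathbb L$.*

*Proof.* Under these two conditions, $\chi(q)=\dim F(q)$ on $\mathbb M=\mathbb L$. Apply Theorem 6 once as before and once with all signs reversed. This gives $S_B=S$, and hence $Z_B=Z$.

Conversely, suppose that $Z_B=Z$ for all $\theta$. By Theorem 8, $\mathbb L=\mathbb M$ and $S_B\le S$. Each $q$ in the relative interior of $\mathbb M$ is the vector of true marginals for some $\theta$. If $q'$ is a Bethe optimum for this $\theta$, then

$$\log Z=\theta\cdot q'+S_B(q')\le\theta\cdot q'+S(q')\le\log Z.$$

Uniqueness in (1) gives $q'=q$, and so $S_B(q)=S(q)$. By continuity, $S_B=S$ on all of $\mathbb M$. Applying $\mathcal D$ gives $\chi(q)=\dim F(q)$. □

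### 4.3 Additional constraints have a logarithmic cost

A relaxation that is not tight can be strengthened with cutting planes (Sontag and Jaakkola, 2007). A model may also have global linear constraints that are not represented as factors. The next result covers both situations. Define

$$\psi(u)=\begin{cases}u-\tfrac12u\log u,&0\le u\le1,\\[2pt]1+\tfrac12\log u,&u\ge1.\end{cases}$$

For a set $J$ of coordinates of $q$, let $V_J(q)=\sum_{j\in J}q_j(1-q_j)$.

**Lemma 10.** *On any polytope $P$ as in §2.1, the function $\psi(5V_J)$ is facewise smooth and vanishes at the vertices. Its clamping curvature is at least $1$ where $V_J>0$, and is $0$ elsewhere.*

The proof is in the Appendix.

**Theorem 11.** *Let $P\ne\emptyset$ be obtained from $\mathbb L$ by adding $m$ linear equations or inequalities, where the $k$th involves only the coordinates in $J_k$. Suppose that every vertex of $P$ is integral, and let $S$ be the entropy function of $P$. Then*

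$$S(q)\ge S_B(q)-\sum_{k=1}^m\psi\big(5V_{J_k}(q)\big)\qquad\forall q\in P.$$

*Proof.* The directions along $F(q)$ are those directions along $F_{\mathbb L}(q)$ that preserve the added constraints active at $q$. If $V_{J_k}(q)=0$, then every coordinate in $J_k$ equals $0$ or $1$ at $q$. These coordinates are constant on $F_{\mathbb L}(q)$, so constraint $k$ removes no direction. With Lemma 7 this gives

$$\dim F(q)\ge\chi(q)-|\{k:V_{J_k}(q)>0\}|.$$

By Lemmas 3 and 10 and equation (2), the function $G=S-S_B+\sum_k\psi(5V_{J_k})$ satisfies the hypotheses of Lemma 5. □

**Corollary 12.** *Let $P\subseteq[0,1]^n$ be a nonempty polytope with integral vertices, cut out of the cube by $m$ linear constraints on coordinate sets $J_1,\dots,J_m$. Let $Z=\sum_{x\in P\cap\{0,1\}^n}e^{\theta\cdot x}$. Let $q$ attain the maximum $\tau$ of the concave function $\theta\cdot q+\sum_ih(q_i)$ over $P$. Then*

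$$\frac{e^{\tau}}{\prod_{k=1}^m\left(e\sqrt{\max\{1,\,5V_{J_k}(q)\}}\right)}\ \le\ Z\ \le\ e^{\tau}.$$

*Proof.* Use only singleton factors, so that $\mathbb L$ is the cube and $S_B=\sum_ih(q_i)$. The lower bound follows from (1), Theorem 11 and $\psi(u)\le1+\frac12\log\max\{1,u\}$. The upper bound follows from subadditivity of entropy. □

The square root cannot be improved. For the single constraint $\sum_ix_i=n/2$ with $n$ even and $\theta=0$, we have $V_J=n/4$ and $Z\sim e^\tau/\sqrt{2\pi V_J}$. Barvinok and Hartigan (2010) proved asymptotic formulas of Gaussian type under regularity assumptions, and Barvinok (2010) proved two-sided bounds for 0/1 matrices with given margins. Corollary 12 needs only integrality. For example, it applies to every feasible totally unimodular system with integer right-hand side.

## 5 Applications

### 5.1 Attractive models and matchings

We first check that Theorem 8 contains the two best known Bethe lower bounds.

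*Attractive binary pairwise models* (Ruozzi, 2012; Weller and Jebara, 2014). For an edge of weight $W_{ij}>0$, put $\alpha_{ij}=e^{W_{ij}}-1$ and introduce a binary variable $y$ through

$$e^{W_{ij}x_ix_j}=\sum_{y\le x_i,\ y\le x_j}\alpha_{ij}^{\,y}.$$

The new model has the same $Z$. Its factors are singleton terms and implications $y\le x_i$. A distribution on the support of an implication is determined by its two means, so $\mathbb L$ is defined by the inequalities $0\le q_y\le q_i\le1$. Rounding all coordinates at one uniformly random threshold shows that $\mathbb L=\mathbb M$.

It remains to see that $Z_B$ has not decreased. Extend any edge marginal $q_{ij}$ by setting $y=1$ with probability $\alpha_{ij}/(1+\alpha_{ij})$ when $x_i=x_j=1$, and $y=0$ otherwise. Then

$$\begin{aligned}W_{ij}q_{ij}(1,1)+H(x_i,x_j)&=q_y\log\alpha_{ij}+H(x_i,y,x_j)\\&\le q_y\log\alpha_{ij}+H(x_i,y)+H(y,x_j)-H(y).\end{aligned}$$

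Summing over edges and applying Theorem 8 gives $Z_B\le Z$ for the original model.

*Perfect matchings in hypergraphs.* Give each hyperedge $e$ a binary variable with weight $w_e>0$. Give each vertex a factor requiring exactly one incident hyperedge. Then $\mathbb L$ is the polytope of fractional perfect matchings. Whenever it is integral, Theorem 8 gives

$$Z\ge\prod_e\left(\frac{w_e}{q_e}\right)^{q_e}(1-q_e)^{(|e|-1)(1-q_e)}\qquad\forall q\in\mathbb L.\tag{3}$$

For bipartite graphs, (3) is the permanent bound of Schrijver (1998) and Gurvits (2011). It now holds for all balanced hypergraphs, since their fractional perfect matching polytopes are integral (Berge, 1972).

### 5.2 Perfect graphs

The hard-core model on a graph $\Gamma$ has $Z=\sum_I\exp\sum_{v\in I}\theta_v$, where $I$ ranges over independent sets. Use one factor for each maximal clique, allowing at most one occupied vertex. Writing $q(K)=\sum_{v\in K}q_v$, we may identify $\mathbb L$ with

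$$\{q\ge0:\ q(K)\le1\text{ for every clique }K\}.$$

This is the convex hull of the independent sets if and only if $\Gamma$ is perfect (Chvátal, 1975).

For each nonempty clique $K$, let $q_K$ be the distribution with entries $q_v$ for $v\in K$ and $1-q(K)$. Define counting numbers by requiring $\sum_{K'\supseteq K}c_{K'}=1$ for every nonempty clique $K$, where $K'$ ranges over cliques. The Kikuchi entropy is $S_{\rm Kik}=\sum_Kc_KH(q_K)$ (Kikuchi, 1951; Yedidia et al., 2005). It defines $Z_{\rm Kik}$ by maximization over the same polytope.

**Theorem 13.** *If $\Gamma$ is perfect, then $Z_B\le Z_{\rm Kik}\le Z$ for all $\theta$. If $\Gamma$ is not perfect, then both $Z_B/Z$ and $Z_{\rm Kik}/Z$ are unbounded.*

*Proof.* If $\Gamma$ is not perfect, the separation argument in Theorem 8 applies to both approximations.

Let $\Gamma$ be perfect and fix $q\in\mathbb L=\mathbb M$. Let $U=\{v:q_v>0\}$, and let $\mathcal T$ be the set of cliques $T\subseteq U$ with $q(T)=1$. A clique $K$ has $q(K)=1$ exactly when it contains a member of $\mathcal T$. That member is then unique and equals $K\cap U$. So the active constraints at $q$ are $q_v=0$ for $v\notin U$, together with at most $|\mathcal T|$ distinct equations on $U$. Hence

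$$\dim F(q)\ge|U|-|\mathcal T|.$$

Next, $k_K(q)=|K\cap U|-\mathbf 1[q(K)=1]$. By (2) and the definition of $c_K$,

$$\mathcal DS_{\rm Kik}(q)=\sum_{v\in U}\sum_{K\ni v}c_K-\sum_{T\in\mathcal T}\sum_{K\supseteq T}c_K=|U|-|\mathcal T|.$$

Theorem 6 with $\kappa=1$ gives $S_{\rm Kik}\le S$.

Finally, let $d_T\ge1$ be the number of maximal cliques containing $T$. The same calculation with the Bethe counting numbers gives

$$\chi(q)=|U|-\sum_{T\in\mathcal T}d_T+\sum_{T\in\mathcal T,\ |T|=1}(d_T-1)\ \le\ |U|-|\mathcal T|.$$

Theorem 6 with $\kappa=0$, applied to $S_B-S_{\rm Kik}$, gives $S_B\le S_{\rm Kik}$. □

### 5.3 Common bases of two matroids

Perfect matchings of a bipartite graph are the common bases of two partition matroids. The permanent bound holds unchanged for every pair of matroids.

**Theorem 14.** *Let $M_1,M_2$ be matroids on $E$, and let $q$ lie in both base polytopes. For all weights $w_e>0$,*

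$$\sum_{B\text{ common base}}\ \prod_{e\in B}w_e\ \ge\ \prod_{e\in E}\left(\frac{w_e}{q_e}\right)^{q_e}(1-q_e)^{1-q_e}.$$

*Proof.* The base polytope of a matroid is given by $q\ge0$ and $q(A)\le\operatorname{rank}(A)$ for all $A\subseteq E$, with equality for $A=E$. The intersection $P$ of two base polytopes is the convex hull of the common bases (Edmonds, 1970).

Take any $q\in P$. Let $E'=\{e:0<q_e<1\}$ and $s=q(E')$. For $M_1$, the sets $A$ with $q(A)=\operatorname{rank}(A)$ are closed under union and intersection. Choose a maximal chain $\emptyset=A_0\subset\dots\subset A_\ell=E$ of such sets, and call the differences $A_j\setminus A_{j-1}$ *blocks*. For any such $A$, maximality forces $A_{j-1}\cup(A\cap A_j)$ to equal $A_{j-1}$ or $A_j$. Thus $A$ is a union of blocks, and preserving the mass of each block preserves every active rank constraint.

Each block has integer mass. So a block that meets $E'$ carries mass at least $1$ on $E'$, and at most $s$ blocks meet $E'$. The same holds for $M_2$. Considering directions supported on $E'$, we obtain

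$$\dim F(q)\ge|E'|-2s.$$

Let $\Psi(q)=\sum_e[-q_e\log q_e+(1-q_e)\log(1-q_e)]$. By Lemma 4,

$$\mathcal D\Psi(q)=\sum_{e\in E'}[(1-q_e)-q_e]=|E'|-2s.$$

Theorem 6 gives $\Psi\le S$, and (1) completes the proof. □

Anari and Oveis Gharan (2017) proved this inequality for real stable generating polynomials. For general matroids of rank $r$, Anari et al. (2018) obtained it with $\prod_e(1-q_e)^{1-q_e}$ replaced by $2^{-O(r)}$, using combinatorial Hodge theory.

As an example, suppose that both matroids have rank $r$, and that $E$ can be partitioned into $d\ge2$ bases in each of them. Taking $q_e=1/d$ shows that there are at least

$$\left(\frac{(d-1)^{d-1}}{d^{d-2}}\right)^{r}$$

common bases. For every $d$, the base of this exponential is best possible, already for partition matroids (Schrijver and Valiant, 1980).

## 6 Discussion

Two small examples show why the earlier methods do not give Theorem 8.

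First, clamping a single variable can worsen the estimate in a tight model. Count matchings in a 4-cycle with one pendant edge, using one factor per vertex. The graph is bipartite, so the model is tight. On a single cycle, $Z$ is the trace of the product of the transfer matrices, and $Z_B$ is its largest eigenvalue. Here the product has trace $10$ and determinant $1$, so $Z_B=5+\sqrt{24}\approx9.90$. Clamping the pendant edge and summing gives only $3+(7+\sqrt{45})/2\approx9.85$.

Second, the bound can hold on a factor graph and fail on a cover. Consider the perfect graph with maximal cliques $abc$, $abx$, $bcy$ and $caz$. Form a 2-cover in which the last three factors lift trivially, while $abc$ lifts to $a_1b_1c_2$ and $a_2b_2c_1$. Give mass $\frac12$ to each of $a_1,b_1,c_1$ and mass $0$ to the other variables. This point is locally consistent, although those three variables exclude one another. The cover is therefore not tight, and $Z_B/Z$ is unbounded on it. No condition on supports that passes to covers can explain the bound for the original graph.

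Theorem 8 concerns all potentials on given supports, and makes no claim about an individual $\theta$ for which the LP happens to be tight. Restricted families are covered when they can be rewritten with hard constraints, as in §5.1. We have not recovered the theorems for arbitrary log-supermodular or real stable factors in this way. Tightness is necessary for the lower bound on any cone of potentials, by the same scaling argument. It remains open to determine the cones for which it is sufficient.

## References

N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. In *STOC*, 2017.

N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *FOCS*, 2018.

A. Barvinok. On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. *Advances in Mathematics*, 224, 2010.

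A. Barvinok and J. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 45, 2010.

C. Berge. Balanced matrices. *Mathematical Programming*, 2, 1972.

V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory B*, 18, 1975.

P. Csikvári. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. *Journal of the European Mathematical Society*, 19, 2017.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, 1970.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

D. Gale, V. Klee, and R. T. Rockafellar. Convex functions on convex polytopes. *Proceedings of the AMS*, 19, 1968.

L. Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844, 2011.

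T. Jebara. MAP estimation, message passing, and perfect graphs. In *UAI*, 2009.

R. Kikuchi. A theory of cooperative phenomena. *Physical Review*, 81, 1951.

L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

M. Lelarge. Counting matchings in irregular bipartite graphs and random lifts. In *SODA*, 2017.

OpenAI. Entropy and face dimension of the perfect-matching polytope. Preprint, 2026. Cited from memory, not verified.

N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *NIPS*, 2012.

N. Ruozzi. Beyond log-supermodularity: Lower bounds and the Bethe partition function. In *UAI*, 2013.

A. Schrijver. Counting 1-factors in regular bipartite graphs. *Journal of Combinatorial Theory B*, 72, 1998.

A. Schrijver and W. G. Valiant. On lower bounds for permanents. *Indagationes Mathematicae*, 42, 1980.

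D. Sontag and T. Jaakkola. New outer bounds on the marginal polytope. In *NIPS*, 2007.

D. Straszak and N. Vishnoi. Belief propagation, Bethe approximation and polynomials. *IEEE Transactions on Information Theory*, 65, 2019.

E. Sudderth, M. Wainwright, and A. Willsky. Loop series and Bethe variational bounds in attractive graphical models. In *NIPS*, 2007.

M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.

A. Weller and T. Jebara. On MAP inference by MWSS on perfect graphs. In *UAI*, 2013.

A. Weller and T. Jebara. Clamping variables and approximate inference. In *NIPS*, 2014.

J. Yedidia, W. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51, 2005.

## APPENDIX

## 7 Hessian Computations

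### 7.1 Proof of Lemma 3

Entropy is continuous on the compact set of distributions on $\Omega$, so $S$ is upper semicontinuous. The function $S$ is also concave, and a finite concave function on a polytope is lower semicontinuous (Gale et al., 1968). Thus $S$ is continuous. Since $\phi$ is injective, the only distribution whose mean is a vertex is a point mass. So $S$ vanishes at the vertices.

Let $F$ be a face of positive dimension, let $T$ be its space of directions, and let $\Omega_F=\phi^{-1}(F)$. Every distribution with mean in $F$ is supported on $\Omega_F$. For $\eta\in T$, define

$$A(\eta)=\log\sum_{x\in\Omega_F}e^{\eta\cdot\phi(x)},\qquad \nu_\eta(x)=e^{\eta\cdot\phi(x)-A(\eta)}.$$

This is a minimal exponential family on $\Omega_F$. Its mean map $\eta\mapsto q=\mathbb E_{\nu_\eta}\phi(X)$ is a bijection from $T$ onto the relative interior of $F$. Moreover, $\mu_q=\nu_\eta$ and $S(q)=A(\eta)-\eta\cdot q$ (Wainwright and Jordan, 2008, Chapter 3).

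The derivative of the mean map is the covariance operator $C$ of $\phi(X)$, which is positive definite on $T$. Hence $\eta$ and $S$ are smooth functions of $q$ on the relative interior of $F$. Along $T$, the gradient of $S$ is $-\eta$ and its Hessian is $-C^{-1}$. Therefore

$$\mathcal DS(q)=\mathbb E\big[(\phi(X)-q)^\top C^{-1}(\phi(X)-q)\big]=\operatorname{tr}(C^{-1}C)=\dim T.\qquad\square$$

### 7.2 Proof of Lemma 10

The function $\psi$ is continuous, increasing and concave, with $\psi(0)=0$. Its derivatives are

$$\psi'=\tfrac12(1-\log u),\quad\psi''=-\tfrac1{2u}\quad(0<u\le1),\qquad\psi'=\tfrac1{2u},\quad\psi''=-\tfrac1{2u^2}\quad(u\ge1).$$

These agree at $u=1$, so $\psi$ is twice continuously differentiable on $(0,\infty)$. On the relative interior of a face, $V=V_J$ is either identically zero or everywhere positive, and $V=0$ at the vertices. This proves every claim except the curvature bound.

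Suppose $V>0$. Put $u=5V$, $Y_j=\phi_j(X)$ and $W=\sum_{j\in J}(1-2q_j)(Y_j-q_j)$. Along the line in Definition 2, the first derivative of $u$ is $5W$. Its second derivative is $-10\sum_{j\in J}(Y_j-q_j)^2$, which has expectation $-2u$. By the chain rule,

$$\mathcal D\,\psi(5V)=2u\,\psi'(u)+25\,|\psi''(u)|\;\mathbb EW^2.\tag{4}$$

If $u\ge1$, the first term equals $1$ and we are done.

For $u<1$ we need a lower bound on $\mathbb EW^2$. Replacing $(Y_j,q_j)$ by $(1-Y_j,1-q_j)$ changes neither $W$ nor $V$, so we may assume that every $q_j\le\frac12$. Let $v_j=q_j(1-q_j)$ and $L=\sum_j(1-2q_j)Y_j$, so that $W=L-\mathbb EL$. All terms of $L$ are nonnegative, and $(1-2q_j)^2=1-4v_j$. Hence

$$\mathbb EL^2\ge\sum_j(1-4v_j)\,q_j\ge\sum_j(1-4v_j)\,v_j\ge V-4V^2,\qquad 0\le\mathbb EL=\sum_jq_j(1-2q_j)\le V.$$

It follows that $\mathbb EW^2\ge V-5V^2=u(1-u)/5$. Also $2u\psi'(u)=u-u\log u\ge u$. Substituting into (4) gives

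$$\mathcal D\,\psi(5V)\ge u+\tfrac52(1-u)\ge1.\qquad\square$$
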